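# Root-n Bounds for Sign-Constrained Sigmoid Networks of Fixed Size

Claude

*Autonomous unpublished manuscript*

A sigmoid network can be made monotonic by constraining the sign of each weight, or by constraining only the function that it computes. It is proven here that the choice changes the rate at which the function can be bounded from $n$ noisy observations. For logistic networks with nonnegative weights and a fixed number of units, of any depth and with any number $d$ of inputs, a confidence envelope is given that is valid however large the weights are. When the true function is such a network, the envelope has width $O(n^{-1/2})$ on compact sets inside the sampled region. If only the function is constrained, then at a true network with positive partial derivatives, $2d+1$ spare units force every valid envelope to have maximal width of order at least $(\log n/n)^{1/(d+2)}$. That is the rate available with no network model at all. The proof rests on a sampling inequality in which one of two networks is arbitrary apart from its size and signs.

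## Introduction

When a response is known to increase with its inputs, a neural network fitted to it can be forced to do the same. The derivative of a network is a sum of terms, and one may require either the sum or every term to be nonnegative. Kay and Ungar (2000) chose the second condition for their estimator MSQUID. They point out that it is stronger than monotonicity requires, and adopt it because it makes fitting easier. They then surround the fitted curve with an envelope, found by linearizing in the weights, that is meant to contain every function that could have produced the data.

Linearization is hard to justify when the network has more units than the true function needs. The weights of a spare unit are not identifiable, and the unit may be arbitrarily steep. A valid envelope must allow for everything that such units can do without being noticed in the data. In this article we ask whether the choice between the two constraints affects how narrow a valid envelope can be.

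It changes the power of $n$. Suppose that the data lie on a regular grid, that the true function is a fixed network with nonnegative weights and positive partial derivatives, and that the model has a fixed size with at least $2d+1$ units to spare. On an interior cube the attainable widths are as follows.

| Constraint on the model | Maximal width of a valid envelope |
|---|---|
| None | infinite |
| The function is monotonic | $(\log n/n)^{1/(d+2)}$ |
| Each weight is nonnegative | $n^{-1/2}$ |

Thus the weaker constraint leaves a small network as hard to bound as an arbitrary monotonic function. The stronger one gives the rate of linear regression, with no logarithm and no dependence of the exponent on $d$.

The argument is organized as follows. First, we state a deterministic inequality showing that finitely many samples control a sign-constrained network. Second, we use it to bound the error of the least squares estimate. Third, we construct the envelope, and give an explicit bound for one input and one hidden layer that allows the number of units to grow. Next come examples and the lower bounds. Finally, we discuss related work. The longer proofs are in the Appendix.

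## Constraining the Network

Let $\sigma(z)=1/(1+e^{-z})$. A network with $N$ units computes, for $v=1,\dots,N+1$,

$$z_v(x)=b_v+\sum_{i=1}^d a_{vi}x_i+\sum_{u<v}w_{vu}\,\sigma(z_u(x)), \tag{1}$$

and its output is $f=z_{N+1}$. Unit $v\le N$ has preactivation $z_v$ and output $y_v=\sigma(z_v)$. Equation 1 includes every feedforward architecture with at most $N$ logistic or tanh units. We compare three model spaces, none of which bounds the weights:

- $\mathcal N_N$ contains all such networks.
- $\mathcal M_N$ contains those that are nondecreasing in each input on $[0,1]^d$.
- $\mathcal P_N$ contains those with all $a_{vi}\ge0$ and $w_{vu}\ge0$.

MSQUID requires the input and output weights of each hidden unit to have the same sign. Since $\sigma(-z)=1-\sigma(z)$, they can all be taken nonnegative. A MSQUID network with $n_h$ hidden units and an output sigmoid therefore belongs to $\mathcal P_{n_h+1}$.

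Cubes are closed, axis-parallel and nondegenerate, and points are ordered coordinatewise. A point is *above* a cube if it is $\ge$ every point of the cube, and *below* is defined likewise. A set is *$\delta$-dense* in a cube if it meets every subcube of side $\delta$. Write $\operatorname{osc}_K z=\max_K z-\min_K z$. The *swing* of a network in $\mathcal P_N$ on $K$ is $\max_{v\le N}\operatorname{osc}_K z_v$. Every network has finite swing on every cube.

**Theorem 1.** Fix $N$, $d$, $B>0$, a cube $Q$ and a compact set $X\subset\mathbb R^d$. There are $\delta>0$ and $C$ with the following property. Let $f\in\mathcal P_N$ be arbitrary, let $g\in\mathcal P_N$ have swing at most $B$ on $Q$, and let $T\subset Q$ be $\delta$-dense in $Q$. Put $\varepsilon=\sup_T|f-g|$. Then for $x\in X$,

$$f(x)\ge g(x)-C\varepsilon\ \text{ if $x$ is above $Q$},\qquad f(x)\le g(x)+C\varepsilon\ \text{ if $x$ is below $Q$}.$$

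No condition is placed on the size of the weights of $f$, and either network may have redundant units. The idea is to divide the units of $f$ into mild and steep ones. The mild units range over a compact analytic family, so they cannot imitate a step. The steep units all push in the same direction, so they cannot cancel one another.

A *cell* of level $\ell\ge0$ is one of the $2^{d\ell}$ dyadic cubes of side $2^{-\ell}$ in $[0,1]^d$. An open set $G\subset(0,1)^d$ *brackets* $X$ if each point of $X$ lies, strictly in every coordinate, between two points of $G$. In particular, $G$ brackets its own subsets.

**Corollary 1.** Fix $N$ and $B$, and let $G$ bracket a compact set $X$. There are a finite family $\mathcal D$ of cells in $G$ and a constant $C$ such that

$$\sup_X|f-g|\le C\max_{D\in\mathcal D}\ \min_D|f-g| \tag{2}$$

for all $f\in\mathcal P_N$ and all $g\in\mathcal P_N$ with swing at most $B$ on $[0,1]^d$.

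**Proof.** By compactness there are finitely many cells $Q\subset G$ such that each point of $X$ is above one of them and below another. Subdivide each $Q$ into cells of side at most $\delta/2$, with $\delta$ from Theorem 1. Taking a minimizer of $|f-g|$ from each small cell gives a $\delta$-dense set. ∎

## Bounding the Estimate

The data are $Y_j=g(x^{(j)})+e_j$, $j=1,\dots,n$. The design points $x^{(j)}\in[0,1]^d$ are fixed, and the $e_j$ are independent normal variables with mean zero and known variance $\tau^2$. The *regular grid* is $\{1/m,\dots,1\}^d$, with $n=m^d$.

Kay and Ungar found by experiment that spare units did little harm to the constrained fit. The next result supports that observation. It applies in particular to any fit within $\tau^2$ of the least squares infimum over $\mathcal P_N$.

**Theorem 2.** Fix $N$ and $g\in\mathcal P_N$, and let the design be the regular grid. Let $\hat f\in\mathcal P_N$ have a residual sum of squares exceeding that of $g$ by at most $\tau^2$. Then

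$$\frac1n\sum_j\bigl(\hat f(x^{(j)})-g(x^{(j)})\bigr)^2=O_P\Bigl(\frac{\log\log n}{n}\Bigr),\qquad \sup_X|\hat f-g|=O_P\Bigl(\sqrt{\frac{\log\log n}{n}}\Bigr)$$

for every compact $X\subset(0,1)^d$.

## Constructing the Envelope

Fix $0<\alpha<1/2$. An envelope is a pair of functions $L\le U$ computed measurably from the data. It is *valid* over a model space $\mathcal F$ if, whichever $g\in\mathcal F$ is true, $L\le g\le U$ holds on all of $[0,1]^d$ with probability at least $1-\alpha$.

We use a standard multiscale test of the residuals. Let $n_D$ be the number of design points in the cell $D$. A function $f$ *passes* if, for every level $\ell$ and every cell $D$ of that level with $n_D>0$,

$$\Bigl|\frac1{n_D}\sum_{x^{(j)}\in D}\bigl(Y_j-f(x^{(j)})\bigr)\Bigr|\le\frac{\tau\kappa_\ell}{\sqrt{n_D}},\qquad \kappa_\ell^2=2\log\frac{2^{(d+1)\ell+2}}{\alpha}. \tag{3}$$

The *envelope of* $\mathcal F$ consists of the pointwise infimum $L$ and supremum $U$ of the passing members of $\mathcal F$. If there are none, put $L=U=0$. The true function fails with probability at most $\sum_\ell 2^{d\ell}\cdot2e^{-\kappa_\ell^2/2}=\alpha$. This envelope is therefore valid over $\mathcal F$ for every $n$ and every design.

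If continuous functions $f$ and $g$ both pass, the average of $f-g$ over the design points in $D$ is at most $2\tau\kappa_\ell/\sqrt{n_D}$ in magnitude. By the intermediate value theorem,

$$\min_D|f-g|\le 2\tau\kappa_\ell/\sqrt{n_D}. \tag{4}$$

**Theorem 3.** Fix $N$ and $B$, and let $G$ bracket a compact set $X$. Suppose that $\liminf_n n_D/n>0$ for each cell $D\subset G$. There are $C$ and $n_0$ such that, for $n\ge n_0$ and every true $g\in\mathcal P_N$ with swing at most $B$ on $[0,1]^d$, the following holds with probability at least $1-\alpha$. The envelope of $\mathcal P_N$ contains $g$, and

$$\sup_X\,(U-L)\le C\tau\sqrt{\frac{\log(1/\alpha)}{n}}.$$

**Proof.** The family $\mathcal D$ of Corollary 1 is finite and does not depend on $n$. For large $n$, its cells thus satisfy $n_D\ge cn$ and $\kappa_\ell^2\le C\log(1/\alpha)$. On the event that $g$ passes, apply Eqs. 2 and 4 to each passing $f$. ∎

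The envelope is constructed without knowing $B$, and it is valid over all of $\mathcal P_N$. Only its width depends on $B$. Some such dependence is unavoidable, since a jump cannot be located between two design points.

For one input and one hidden layer we can give a bound that is explicit in $N$ and holds for arbitrarily steep true functions. Let $\mathcal S_N$ consist of the functions

$$b_0+\sum_{v=1}^N a_v\,\sigma\bigl(\lambda_v(x-t_v)\bigr),\qquad a_v\ge0,\quad\lambda_v>0,$$

that map $[0,1]$ into $[0,1]$.

**Theorem 4.** Let the design be $\{1/n,\dots,1\}$ with $n\ge4$, and let $N\ge1$ and $g\in\mathcal S_N$ be arbitrary. Let $\rho(x)$ be the distance from $x$ to the set consisting of $0$, $1$ and the centers $t_v$ of $g$. With probability at least $1-\alpha$, the envelope of $\mathcal S_N$ contains $g$ and satisfies, for all $x\in[0,1]$ with $\rho(x)>0$,

$$U(x)-L(x)\le C\Bigl(1+\tau\sqrt{\log(1/\alpha)}\Bigr)\frac{\bigl(7\lceil\log_2n\rceil\bigr)^{3N/2+3}}{\sqrt{n\rho(x)}},$$

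where $C$ is an absolute constant.

Since $\int_0^1\rho^{-1/2}\le2\sqrt{2(N+1)}$, the average width is at most $n^{-1/2+o(1)}$, uniformly over $\mathcal S_N$, whenever $N=o(\log n/\log\log n)$.

## Examples

### Three hidden units

Let $g(x)=\sigma(x)$ on $[0,1]$ and $\Phi(t)=\sigma(t+1)-\sigma(t-1)$. For every $r>0$ and every $u$, the network

$$f(x)=g(x)+\tfrac12\,r\,\Phi\bigl((x-u)/r\bigr)$$

is increasing on $[0,1]$, because $g'>1/8$ there and $|\Phi'|\le1/4$. One of its three terms is decreasing, so it violates the MSQUID constraint. The difference $f-g$ has order $r$ at $u$, and is exponentially small in $1/r$ at any fixed distance from $u$. Theorem 1 is therefore false for $\mathcal M_3$. The theorem says that no choice of a fixed number of increasing units can reproduce this behavior.

### Clustered data

Suppose that the design points are spread evenly over $(0.1,0.2)\cup(0.8,0.9)$. In the gap, monotonicity alone says only that the function lies between $g(0.2)$ and $g(0.8)$. Theorem 3 gives width $O(n^{-1/2})$ on every compact subset of $(0.1,0.9)$. In $d$ dimensions, data in two small cubes near the lowest and highest corners of $[0,1]^d$ control the whole box between them.

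### Piecewise linear sigmoids

Nonnegative weights are not sufficient by themselves. Replace $\sigma$ with $\min(1,\max(0,z))$ and let $g(x)=x$. Three increasing ramps can form a function with successive slopes $1,2,0,1$. This equals $g$ plus an arbitrarily narrow tent, so Theorem 1 fails for this activation.

## Analysis

We now show that the loss under the weaker constraints is shared by all envelopes. Let $P_g$ denote probability when $g$ is true.

**Theorem 5.** Let the design be arbitrary, and let $g\in\mathcal P_{N_0}$.

(a) Suppose that all partial derivatives of $g$ are positive and that $N\ge N_0+2d+1$. When $d=1$, it is enough that $N\ge N_0+2$. For each cube $X\subset[0,1]^d$ and each $\beta<1-2\alpha$ there is $c>0$ such that, for large $n$, every envelope valid over $\mathcal M_N$ satisfies

$$P_g\Bigl\{\sup_X(U-L)\ge c\Bigl(\frac{\log n}{n}\Bigr)^{\frac1{d+2}}\Bigr\}\ge\beta,\qquad P_g\Bigl\{\int_X(U-L)\ge c\,n^{-\frac1{d+2}}\Bigr\}\ge\beta.$$

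(b) If $N\ge N_0+2$, every envelope valid over $\mathcal N_N$ has $P_g\{U(x)=\infty\}\ge1-\alpha$ at each $x\in[0,1]^d$ that is not a design point.

(c) If $N\ge N_0+d+1$, every envelope valid over $\mathcal P_N$ has $P_g\{U(x)=\infty\}\ge1-\alpha$ at each $x\in[0,1]^d$ such that no design point is $\ge x$.

Part (c) and its mirror image show that a bracketing condition is needed in Theorem 3. When $d=1$, part (a) only adds two units to the first hidden layer. The separation therefore already occurs with one hidden layer of three units.

On the regular grid, the first rate in (a) is attained on interior cubes by the envelope of all monotonic functions. Indeed, a passing monotonic $f$ has $f(x)$ at most its average over a nearby cell above $x$. For cells of side $r$, Eq. 3 gives

$$f(x)-g(x)\le Cr+C\sqrt{\log n/(nr^d)}$$

when $g$ passes. The lower bound on $f(x)$ is symmetric, and we take $r\asymp(\log n/n)^{1/(d+2)}$. This completes the table in the Introduction.

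## Discussion

### Related work

Much of the theory of monotonic networks concerns what they can represent (Sill, 1997; Daniels and Velikova, 2010). Mikulincer and Reichman (2022) show that nonnegative weights can be very costly in size, and Liu et al. (2020) avoid sign constraints by certifying monotonicity of the fitted function. Our results identify a statistical price for dropping the signs. Gamarnik et al. (2021) found a different benefit of nonnegative output weights: a good fit forces their sum to be bounded.

The closest result to Theorem 1 that we know is the stable sampling theorem of Grohs and Trödler (2026b). For tanh networks with $P$ parameters of either sign, they bound the uniform distance between two networks by their distance at $2P+1$ generic points. Both networks must lie in a compact set of regular parameters, and the constant depends on that set. This excludes both redundant units and unbounded weights, which are the two difficulties met by a valid envelope. Theorem 1 allows both, in exchange for sign constraints, a denser sample and a bracketing condition. Without sign constraints, localized bumps are known to obstruct uniform recovery (Berner et al., 2023; Grohs and Trödler, 2026a).

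Linearized intervals for networks were studied by De Veaux et al. (1998). Fukumizu (2003) showed that two redundant unconstrained units make the likelihood ratio grow at least like $\log n$. Under sign constraints and on a regular grid, the proof of Theorem 2 bounds the same statistic by order $\log\log n$. That order also arises in piecewise constant isotonic regression (Gao et al., 2020).

Several of our tools are borrowed. The test in Eq. 3 follows Dümbgen (2003) and Davies et al. (2009), and Dümbgen obtained the cube-root rate for monotonic curves. The testing argument in Theorem 5 is standard for confidence bounds (compare Low, 1997). Controlling local entropy through normalized differences follows Gassiat and van Handel (2014). Ascending chains of ideals of derivatives, used in Lemma 2, are a classical device (see Novikov and Yakovenko, 1999). The new steps are the comparison of a network with a partly frozen copy of itself, and the use of positivity to make the frozen copies a compact family.

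## Conclusions

For logistic networks of fixed size that contain the true function, constraining every term of the derivative has three consequences:

- Finitely many samples control the network between them, whatever the size of its weights.
- On a regular grid, the least squares fit converges uniformly in the interior at nearly the parametric rate, even with spare units.
- Valid envelopes of width $O(n^{-1/2})$ exist on compact sets bracketed by the data. With enough spare units, they do not exist if only the sum of the terms is constrained.

The results have limits. The constants in Theorems 1–3 come from compactness and are not explicit, and the logarithmic factor in Theorem 4 is large at practical sample sizes. Evaluating the envelope is a nonconvex optimization problem, for which we give no efficient algorithm. We also make no claim about the coverage of the linearized band used in MSQUID.

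## Notation

- $n,\ d,\ N$ = numbers of observations, inputs and units
- $z_v,\ y_v$ = preactivation and output of unit $v$
- $\mathcal N_N,\ \mathcal M_N,\ \mathcal P_N$ = unconstrained, monotonic and sign-constrained networks
- $\mathcal S_N$ = sign-constrained networks with one input, one hidden layer and values in $[0,1]$
- $n_D$ = number of design points in cell $D$
- $L,\ U$ = lower and upper envelope
- $\tau^2$ = noise variance
- $c,\ C$ = positive constants whose values may change between occurrences

## Literature Cited

Berner, J., P. Grohs, and F. Voigtlaender, "Learning ReLU Networks to High Uniform Accuracy Is Intractable," *Int. Conf. on Learning Representations* (2023).

Daniels, H., and M. Velikova, "Monotone and Partially Monotone Neural Networks," *IEEE Trans. Neural Networks*, **21**, 906 (2010).

Davies, P. L., A. Kovac, and M. Meise, "Nonparametric Regression, Confidence Regions and Regularization," *Ann. Statist.*, **37**, 2597 (2009).

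De Veaux, R. D., et al., "Prediction Intervals for Neural Networks via Nonlinear Regression," *Technometrics*, **40**, 273 (1998).

Dümbgen, L., "Optimal Confidence Bands for Shape-Restricted Curves," *Bernoulli*, **9**, 423 (2003).

Fukumizu, K., "Likelihood Ratio of Unidentifiable Models and Multilayer Neural Networks," *Ann. Statist.*, **31**, 833 (2003).

Gamarnik, D., E. C. Kızıldağ, and I. Zadik, "Self-Regularity of Non-Negative Output Weights for Overparameterized Two-Layer Neural Networks," arXiv:2103.01887 (2021).

Gao, C., F. Han, and C.-H. Zhang, "On Estimation of Isotonic Piecewise Constant Signals," *Ann. Statist.*, **48**, 629 (2020).

Gassiat, E., and R. van Handel, "The Local Geometry of Finite Mixtures," *Trans. Amer. Math. Soc.*, **366**, 1047 (2014).

Grohs, P., and M. Trödler, "Limitations of Learning Tanh Neural Networks with Finite Precision," arXiv:2606.11104 (2026a).

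Grohs, P., and M. Trödler, "Full Rank and Stable Sampling of Tanh Networks," arXiv:2611.25867 (2026b).

Karpinski, M., and A. Macintyre, "Polynomial Bounds for VC Dimension of Sigmoidal and General Pfaffian Neural Networks," *J. Comput. System Sci.*, **54**, 169 (1997).

Kay, H., and L. H. Ungar, "Estimating Monotonic Functions and Their Bounds," *AIChE J.*, **46**, 2426 (2000).

Liu, X., X. Han, N. Zhang, and Q. Liu, "Certified Monotonic Neural Networks," *Adv. Neural Inf. Process. Syst.*, **33** (2020).

Low, M. G., "On Nonparametric Confidence Intervals," *Ann. Statist.*, **25**, 2547 (1997).

Mikulincer, D., and D. Reichman, "Size and Depth of Monotone Neural Networks: Interpolation and Approximation," *Adv. Neural Inf. Process. Syst.*, **35** (2022).

Novikov, D., and S. Yakovenko, "Trajectories of Polynomial Vector Fields and Ascending Chains of Polynomial Ideals," *Ann. Inst. Fourier*, **49**, 563 (1999).

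Sill, J., "Monotonic Networks," *Adv. Neural Inf. Process. Syst.*, **10** (1997).

van der Vaart, A. W., and J. A. Wellner, *Weak Convergence and Empirical Processes*, Springer, New York (1996).

## Appendix: Finitely Many Samples Control a Sign-Constrained Network

We use repeatedly that $|(\log\sigma')'|\le1$. Thus $\sigma'$ varies by at most a factor $e^A$ on an interval of length $A$.

### Two lemmas

To *freeze* a set $W$ of units at a point $o$ is to replace $z_v$ by the constant $z_v(o)$ for each $v\in W$.

**Lemma 1.** Let $s\in\mathcal P_N$ be obtained from $f\in\mathcal P_N$ by freezing $W$ at $o$.

(a) We have $f(x)\ge s(x)$ for $x\ge o$, and $f(x)\le s(x)$ for $x\le o$.

(b) Let $R=\{x:p\le x\le q\}$ contain $o$, and suppose that $\operatorname{osc}_Rz_u\le A$ for each unit $u\notin W$ of $f$. Then $s$ has swing at most $A$ on $R$. If $x\in R$ and $|y_v(x)-y_v(o)|\le\eta\operatorname{osc}_Ry_v$ for all $v\in W$, then

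$$|f(x)-s(x)|\le e^{NA}\eta\,\bigl[(f-s)(q)-(f-s)(p)\bigr].$$

**Proof.** Let $F(x,y)$ be the network in which the outputs of the units in $W$ are treated as additional inputs $y$. Then $f(x)=F(x,y_W(x))$ and $s(x)=F(x,y_W(o))$. The function $F$ and all its preactivations are nondecreasing in every argument. This gives (a).

For $x\in R$ and $y_W(p)\le y\le y_W(q)$, the preactivation of each unit $u\notin W$ lies between $z_u(p)$ and $z_u(q)$. This gives the bound on the swing. By the chain rule, $\partial F/\partial y_v$ is a polynomial of degree at most $N$, with nonnegative coefficients, in the values of $\sigma'$ at these preactivations. On this domain it therefore lies in $[c_v,e^{NA}c_v]$ for some $c_v\ge0$. Hence

$$|f(x)-s(x)|\le e^{NA}\eta\sum_{v\in W}c_v\operatorname{osc}_Ry_v .$$

We also have

$$(f-s)(q)\ge\sum_{v\in W} c_v\bigl(y_v(q)-y_v(o)\bigr),\qquad (s-f)(p)\ge\sum_{v\in W} c_v\bigl(y_v(o)-y_v(p)\bigr).$$

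Adding these two inequalities completes the proof. ∎

**Lemma 2.** Let $s_m,g_m\in\mathcal P_N$ have swing at most $A$ on a cube $K$, with $s_m\not\equiv g_m$. Along a subsequence there are $\mu_m>0$ such that $(s_m-g_m)/\mu_m$ converges, uniformly on compact subsets of $\mathbb R^d$, to a continuous function $H$ that vanishes on no nonempty open set.

**Proof.** Translate so that $K=[0,r]^d$, and let $q=(r,\dots,r)$. The weights and biases may be unbounded, so we first change parameters. For $0\le p\le1$ and $\lambda\ge0$, define

$$\chi(p,\lambda,\xi)=\frac{E}{1+p\lambda E},\qquad E=\frac{e^{\lambda\xi}-1}{\lambda},$$

with $E=\xi$ when $\lambda=0$. The denominator equals $1-p+pe^{\lambda\xi}>0$, so $\chi$ is smooth, including at $p=0$, $p=1$ and $\lambda=0$. Direct calculation gives

$$\sigma(b+\lambda\xi)=\sigma(b)+\lambda\sigma'(b)\,\chi(\sigma(b),\lambda,\xi),\qquad \partial_\xi\chi=(1-p\lambda\chi)\bigl(1+(1-p)\lambda\chi\bigr). \tag{A1}$$

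For a network in $\mathcal P_N$, put $p_v=y_v(0)$ and

$$\lambda_v=\sum_i\partial_iz_v(0)=\sum_ia_{vi}+\sum_{u<v}w_{vu}\sigma'(z_u(0))\lambda_u .$$

By Eq. A1 and induction, $z_v=z_v(0)+\lambda_v\xi_v$, where

$$\xi_v=\sum_i\theta_{vi}x_i+\sum_{u<v}\theta'_{vu}\chi_u,\qquad\chi_u=\chi(p_u,\lambda_u,\xi_u). \tag{A2}$$

Here $\theta_{vi}=a_{vi}/\lambda_v$ and $\theta'_{vu}=w_{vu}\sigma'(z_u(0))\lambda_u/\lambda_v$. For each $v$ these coefficients are nonnegative and sum to 1. If $\lambda_v=0$, then $z_v$ is constant and any such coefficients will do.

If the swing is at most $A$, Eq. A1 gives $\chi_u(q)\ge e^{-A}\xi_u(q)$. Equation A2 then gives $\xi_v(q)\ge re^{-(v-1)A}$ by induction. Since $\lambda_v\xi_v(q)\le A$ for $v\le N$, these $\lambda_v$ are at most $Ae^{NA}/r$. Thus all parameters in Eq. A2 lie in a fixed compact set.

The difference $s_m-g_m$ is a linear combination of $1$ and the two functions $\xi_{N+1}$ belonging to $s_m$ and $g_m$. Normalize the three coefficients to lie on the unit sphere. Then $s_m-g_m$ is a positive multiple of

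$$h_\omega(x)=P\bigl(\omega,x,\boldsymbol\chi(\omega,x)\bigr)$$

at some $\omega=\omega_m$. Here $\omega$ ranges over a compact set, $P$ is a fixed polynomial, and $\boldsymbol\chi$ lists the $2N$ functions $\chi_u$ of the two networks. These functions are continuous in $(\omega,x)$.

By Eqs. A1 and A2 and induction on $u$, each $\partial_i\chi_u$ is a fixed polynomial in $(\omega,\boldsymbol\chi)$. Hence each partial derivative $\partial^\gamma h_\omega$ equals $P_\gamma(\omega,x,\boldsymbol\chi)$ for a fixed polynomial $P_\gamma$. By the Hilbert basis theorem, there is $k$ such that the $P_\gamma$ with $|\gamma|\le k$ generate the ideal spanned by all of them. The vector $J=(\partial^\gamma h_\omega)_{|\gamma|\le k}$ therefore satisfies linear equations

$$\partial_iJ=M_i(\omega,x)J,\qquad i=1,\dots,d, \tag{A3}$$

with matrices $M_i$ continuous in $(\omega,x)$.

Along rays from the origin, Eq. A3 is a linear ordinary differential equation. Since $h_{\omega_m}\not\equiv0$, we have $J_m(0)\ne0$. Rescale so that $|J_m(0)|=1$, and pass to a subsequence along which $\omega_m$ and $J_m(0)$ converge. By Gronwall's inequality, $J_m$ converges uniformly on compact sets to a vector function that is nowhere zero. That limit consists of the derivatives of order at most $k$ of its first component $H$. So $H$ cannot vanish on an open set. ∎

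### Proof of Theorem 1

Suppose that the first inequality holds for no $\delta$ and $C$. Then there are $f_m$, $g_m$, sets $T_m$ that are $1/m$-dense in $Q$, and points $x_m\in X$ above $Q$ such that

$$g_m(x_m)-f_m(x_m)>m\varepsilon_m,\qquad\varepsilon_m=\sup_{T_m}|f_m-g_m|. \tag{A4}$$

Below, $z_v$ and $y_v$ refer to $f_m$, and we pass to subsequences freely.

*Step 1: sorting the units.* Start with $K=Q$ and with all units in a set $W$. Suppose that for some $v\in W$ the oscillation of $z_v$ on some subcube of $K$ does not tend to infinity. Replace $K$ by that subcube, pass to a subsequence on which the oscillation is bounded, and remove $v$ from $W$. After at most $N$ repetitions:

- for $u\notin W$, $\operatorname{osc}_Kz_u\le A$ for a constant $A\ge B$;
- for $v\in W$, the oscillation of $z_v$ on every subcube of $K$ tends to infinity.

*Step 2: finding a cube where the steep units are quiet.* Divide the increasing diagonal of $K$ into $3N+5$ equal segments. Let $K_0,\dots,K_{3N+4}$ be the cubes with these diagonals, in increasing order. Choose $p_m\in T_m\cap K_0$ and $q_m\in T_m\cap K_{3N+4}$, and let $R_m=\{x:p_m\le x\le q_m\}$. This box lies in $K$ and contains the other $3N+3$ cubes, which we group into $N+1$ consecutive triples.

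A nondecreasing function takes both strictly positive and strictly negative values on at most one triple. So there is a triple $K^-,K',K^+$ on which each $z_v$, $v\in W$, is either everywhere $\le0$ or everywhere $\ge0$. We may assume that the triple does not depend on $m$.

Suppose that $z_v\le0$ on the triple. Let $t'$ and $t^+$ be the top corners of $K'$ and $K^+$. Then

$$\Delta=z_v(t^+)-z_v(t')\ge\operatorname{osc}_{K^+}z_v\to\infty .$$

Since $e^z/2\le\sigma(z)\le e^z$ for $z\le0$, we have $y_v(t')\le2e^{-\Delta}y_v(t^+)$. Therefore

$$\operatorname{osc}_{K'}y_v\le2e^{-\Delta}y_v(t^+),\qquad\operatorname{osc}_{R_m}y_v\ge(1-2e^{-\Delta})\,y_v(t^+).$$

If $z_v\ge0$, the same argument applies to $1-y_v$ and the bottom corners of $K'$ and $K^-$. In both cases $\operatorname{osc}_{K'}y_v\le\eta_m\operatorname{osc}_{R_m}y_v$, with $\eta_m\to0$.

*Step 3: comparison with the frozen network.* Let $s_m$ be $f_m$ with $W$ frozen at the center of $K'$. Lemma 1(b), applied on $K$, shows that $s_m$ has swing at most $A$ there. Applied on $R_m$, with $p_m,q_m\in T_m$, it gives

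$$\sup_{K'}|f_m-s_m|\le2e^{NA}\eta_m\Bigl(\varepsilon_m+\sup_K|s_m-g_m|\Bigr). \tag{A5}$$

By Lemma 1(a), $f_m(x_m)\ge s_m(x_m)$. In view of Eq. A4, this implies $s_m\not\equiv g_m$.

Let $\mu_m$ and $H$ be given by Lemma 2. Then $|s_m-g_m|=O(\mu_m)$ uniformly on $K\cup X$. Choose an interior point $t$ of $K'$ with $H(t)\neq0$, and points $t_m\in T_m\cap K'$ tending to $t$. By Eq. A5,

$$\bigl(|H(t)|+o(1)\bigr)\mu_m=|s_m(t_m)-g_m(t_m)|\le\varepsilon_m+o(1)\,(\varepsilon_m+\mu_m).$$

Thus $\mu_m=O(\varepsilon_m)$, and

$$g_m(x_m)-f_m(x_m)\le g_m(x_m)-s_m(x_m)=O(\varepsilon_m).$$

This contradicts Eq. A4.

The second inequality follows from the first through the map $f(x)\mapsto-f(-x)$. This map preserves $\mathcal P_N$, and preserves the swing when the cube is also reflected. ∎

### Proof of Theorem 2

Let $B$ bound the swing of $g$ on $[0,1]^d$. For $f\in\mathcal P_N$ write $h=f-g$. Norms and inner products are Euclidean, over the design points. Put $k(j)=\min(j,m+1-j)$.

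First let $d=1$. Apply Corollary 1 with $G=(0,1)$ and $X=\{1/2\}$, after mapping $[0,1]$ affinely onto the interval with center $j/m$ and radius $(k(j)-1)/m$. If $k(j)$ exceeds a constant, each of the finitely many cells contains at least $c\,k(j)$ grid points. The minimum of $h^2$ on each cell is then at most $\|h\|^2/(c\,k(j))$, so

$$h(j/m)^2\le C\|h\|^2/k(j).$$

For bounded $k(j)$ this inequality is trivial.

For general $d$, the restrictions of $f$ and $g$ to a coordinate line are again sign-constrained networks, and that of $g$ has swing at most $B$. Applying the last inequality in each coordinate in turn gives

$$|h(x)|\le E(x)\|h\|,\qquad E\bigl(j_1/m,\dots,j_d/m\bigr)^2=\prod_{i=1}^d\frac{C}{k(j_i)},\qquad\|E\|^2\le(C\log m)^d .$$

Let $S$ be the set of unit vectors $h/\|h\|$ with $\|h\|\ne0$. They are restrictions of functions in $\mathcal N_{2N}$, whose subgraphs form a class of finite VC dimension (Karpinski and Macintyre, 1997). A set of vectors of this kind that is bounded entrywise by $E$ can be covered by $(C\|E\|/r)^C$ balls of radius $r<\|E\|$, where $C$ depends only on the VC dimension (van der Vaart and Wellner, 1996, Theorem 2.6.7). Dudley's entropy bound now shows that $Z=\sup_{u\in S}|\langle e,u\rangle|$ satisfies

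$$\mathbb EZ\le C\tau\int_0^1\sqrt{\log(C\|E\|/r)}\,dr=O\bigl(\tau\sqrt{\log\log n}\bigr).$$

For $h=\hat f-g$, the assumption on $\hat f$ gives $\|h\|^2\le2Z\|h\|+\tau^2$. Hence $\|h\|\le2Z+\tau$, which is the first claim. The second follows from Corollary 1 with $G=(0,1)^d$, since $\min_D|h|\le\|h\|/\sqrt{n_D}$. ∎

### Proof of Theorem 4

All constants in this proof are absolute. Suppose that $g$ and $f\in\mathcal S_N$ pass. Fix $x$ with $\rho=\rho(x)>0$, and put $k=\lceil\log_2n\rceil\ge2$ and $\Lambda=256k^3$.

Assign to each unit the number $r_v=|t_v-x|+1/\lambda_v$. Among the $N+1$ values $R=\rho\Lambda^{-i}$, $0\le i\le N$, there is one for which no unit of $f$ has $r_v\in(R/\Lambda,R]$. Call a unit *far* if $r_v>R$, and *near* if $r_v\le R/\Lambda$. All units of $g$ are far. Write $f-g=\psi+\nu$, where $\nu$ is the sum of the near terms of $f$.

*Far units.* Let $\zeta$ range over the complex square $|\operatorname{Re}\zeta-x|\le R/4$, $|\operatorname{Im}\zeta|\le R/4$. For a far unit, $w=\lambda_v(\zeta-t_v)$ has $|\operatorname{Im}w|\le1/2$ if $\lambda_v\le2/R$, and $|\operatorname{Re}w|\ge1/2$ otherwise. Now

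$$\sigma'(w)=\frac1{4\cosh^2(w/2)},\qquad|\cosh(w/2)|^2=\cosh^2(\operatorname{Re}w/2)-\sin^2(\operatorname{Im}w/2).$$

In both cases there is no pole, and $|\sigma'(w)|\le17\sigma'(\operatorname{Re}w)$. Hence $|\psi'(\zeta)|\le17(f'+g')(\operatorname{Re}\zeta)$, and the integral of $|\psi'|$ over the square is at most $17R$.

By the mean value property, $|\psi'|\le C/R$ on the disk $|\zeta-x|\le R/8$. Put $r=R/16$. The Taylor polynomial $P$ of $\psi$ at $x$, of degree $k$, then satisfies $|\psi-P|\le C2^{-k}\le C/n$ on $[x-r,x+r]$.

*Near units.* For a near unit, the interval $[t_v-1/\lambda_v,t_v+1/\lambda_v]$ lies in $[0,1]$. Since $f$ increases by at most 1 there, the sum $a$ of the near amplitudes is at most $1/(\sigma(1)-\sigma(-1))<3$.

Put $\eta=r/(8k^2)=2kR/\Lambda$. For $t\le x-\eta$ we have $\lambda_v(t-t_v)\le-k$, and so $0\le\nu(t)\le3/n$. Likewise, $0\le a-\nu(t)\le3/n$ for $t\ge x+\eta$.

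*Comparison.* Consider the cells in $[x-r,x+r]$ whose length $l$ lies in $(\eta/4,\eta/2]$. Let $T$ contain a minimizer of $|f-g|$ from each, and put $\varepsilon=\max_T|f-g|$. On $T\cap[x-r,x-\eta]$ we have $|P|\le\varepsilon+C/n$, and every point of $[x-r,x]$ is within $2\eta$ of this set.

Markov's inequality for polynomials gives $\max|P'|\le(2k^2/r)\max|P|$ on $[x-r,x]$. Since $2\eta\cdot2k^2/r=1/2$, it follows that $|P(x)|\le2\varepsilon+C/n$. The same argument on the right gives $|P(x)+a|\le2\varepsilon+C/n$. Because $0\le\nu(x)\le a$, the value $f(x)-g(x)$ lies between $P(x)$ and $P(x)+a$. Therefore

$$|f(x)-g(x)|\le2\varepsilon+C/n .$$

Finally, $l\ge\rho\Lambda^{-N-1}$. If $nl<1$, the claimed bound is trivial because $U-L\le1$. Otherwise each cell has level at most $k$ and contains at least $nl/2$ design points. Equation 4 then gives

$$\varepsilon\le C\tau\sqrt{\frac{k\Lambda^{N+1}\log(1/\alpha)}{n\rho}} .$$

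Since $k\le\Lambda\le(7k)^3$, the theorem follows. ∎

### Proof of Theorem 5

(a) Let $0<r<1$. If $d=1$, take $\Phi(t)=\sigma(t+1)-\sigma(t-1)$. For general $d$, put $A=2/r$ and use the network with $2d+1$ units

$$\Phi(t)=\sigma\Bigl(-\sum_i\phi(t_i)\Bigr),\qquad\phi(s)=A\bigl[\sigma(s-\log A)+\sigma(-s-\log A)\bigr].$$

Here $\phi(0)\le2$ and $|\phi'|\le\phi$. Also $\phi(s)\ge\frac12\min(A,e^{|s|})\ge|s|/2$ for $|s|\le1/r$. With either choice of $\Phi$,

$$\Phi(0)\ge\sigma(-2d),\qquad|\partial_i\Phi|\le1,\qquad0\le\Phi(t)\le3e^{-\|t\|_1/2}\ \text{ for }\|t\|_\infty\le1/r .$$

Let $\gamma>0$ be the minimum of the partial derivatives of $g$ on $[0,1]^d$. For $u\in X$, put $\Delta_u(x)=\gamma r\,\Phi((x-u)/r)$. Then $g+\Delta_u\in\mathcal M_N$.

With the norm taken over the design points, $\int_X\|\Delta_u\|^2du\le Cnr^{d+2}$. So there is a set $X_0$, of at least half the volume of $X$, on which $\|\Delta_u\|^2\le C_1nr^{d+2}$. It contains $M\ge cr^{-d/2}$ points at mutual $\ell_1$ distance at least $\sqrt r$. For two distinct such points,

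$$0\le\langle\Delta_u,\Delta_{u'}\rangle\le Cn\,e^{-1/(2\sqrt r)}.$$

Take $r=c_1(\log n/n)^{1/(d+2)}$, with $c_1$ so small that $C_1nr^{d+2}\le\tau^2(\log n)/12$. Then $M\ge n^{1/6-o(1)}$. The chi-squared divergence from $P_g$ of the uniform mixture of the $M$ laws $P_{g+\Delta_u}$ is

$$\frac1{M^2}\sum_{u,u'}e^{\langle\Delta_u,\Delta_{u'}\rangle/\tau^2}-1\le\frac{n^{1/12}}M+o(1)\to0 .$$

Consider the event that $U(u)\ge g(u)+\gamma r\sigma(-2d)$ at one of the $M$ points. By validity, it has probability at least $1-\alpha$ under each of these laws. It therefore has probability at least $1-\alpha-o(1)$ under $P_g$. Since $L\le g$ with $P_g$-probability at least $1-\alpha$, the first claim follows.

For the second claim, put $\eta=(1-2\alpha-\beta)/2$ and $r=c_2n^{-1/(d+2)}$. Choose $c_2$ so small that $P_{g+\Delta_u}$ is within total variation distance $\eta$ of $P_g$ for all $u\in X_0$. At each such $u$, the width is at least $\gamma r\sigma(-2d)$ with $P_g$-probability at least $1-2\alpha-\eta$. The fraction of $X_0$ on which this happens thus has mean at least $1-2\alpha-\eta$. It is therefore at least $\eta$ with probability at least $1-2\alpha-2\eta=\beta$.

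(b), (c) In each case we give networks $\Psi_\lambda$ that tend to zero at every design point as $\lambda\to\infty$, while $\Psi_\lambda(x)\ge0.4$.

For (b), choose a vector $\omega$ with $\omega\cdot(x^{(j)}-x)\ne0$ for all $j$, and put

$$\Psi_\lambda(t)=\sigma\bigl(\lambda\,\omega\cdot(t-x)+1\bigr)-\sigma\bigl(\lambda\,\omega\cdot(t-x)-1\bigr).$$

For (c), choose $\eta>0$ such that every design point has, for some $i$, its $i$th coordinate below $x_i-\eta$. For large $\lambda$, use the sign-constrained network

$$\Psi_\lambda(t)=\sigma\Bigl(\lambda\Bigl[\sum_i\sigma\bigl(\lambda(t_i-x_i+\eta)\bigr)-d+\tfrac12\Bigr]\Bigr).$$

For each $M>0$, the function $g+M\Psi_\lambda$ belongs to the relevant model space, and its law tends to $P_g$ in total variation. Validity gives $P_g\{U(x)\ge g(x)+0.4M\}\ge1-\alpha$. Letting $M\to\infty$ completes the proof. ∎
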